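# Optimal Coding of a Gaussian Message over AWGN Channels with Weak Feedback Noise, to Exponential Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian message is sent in $n$ uses of an additive white Gaussian noise (AWGN) channel whose outputs are returned, uncoded, over a second AWGN channel. Exact results on the mean squared error (MSE) have been confined to linear schemes. We study all schemes, under a constraint on the expected power of each transmission or on the expected total power. Let $\beta$ be the ratio of feedback to forward noise variance. For fixed $n\ge2$ and fixed power, as $\beta\to0$, we prove that the optimal MSE is smaller than that of the best sequential linear scheme by an amount between $\exp(-O(\beta^{-1-1/n}\log(1/\beta)))$ and $\exp(-\Omega(1/\beta))$. The dynamic program of Mishra, Vasal and Kim therefore gives the unrestricted optimum to every order in $\beta$. In the same regime, every scheme that does at least as well is exponentially close to the sequential scheme, up to signs. Yet for $n\ge2$ no linear scheme is exactly optimal, for any $\beta>0$. The converse rests on a quantitative rigidity property of the Schalkwijk–Kailath recursion.

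## I. Introduction

Elias [1] showed that with noiseless feedback, a linear scheme conveys a Gaussian message over an AWGN channel with the smallest MSE that rate-distortion theory allows, at every blocklength. The same recursion underlies the Schalkwijk–Kailath (SK) scheme [2].

For noisy feedback, the search for the best *linear* scheme began with Elias [3] and Butman [4], and was advanced by Chance and Love [5]. Mishra, Vasal and Kim [6] introduced sequential linear schemes, whose encoder keeps one scalar state, and optimized them by dynamic programming (DP). The linear optimum under a total power constraint is given in [7]; see also [8]. Nonlinear schemes, analytic or learned, are known to help with digital messages [9]–[11].

The question with which [6] opens has remained unanswered: what is the best scheme *of any kind* for a Gaussian message and a fixed number of transmissions? This is a decentralized control problem without common information, and in such problems nonlinear strategies can be far better than linear ones [12]. The usual way to prove a linear scheme optimal is to show that it meets the rate-distortion bound. That fails here as soon as the feedback is noisy. We know of no earlier lower bound for arbitrary schemes that matches the linear MSE even to first order in $\beta$.

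We answer the question to exponential accuracy when the feedback noise is weak. Our results concern uncoded feedback and constraints on expected power. They are as follows.

- We prove that no scheme improves on the MSE of the sequential linear scheme by more than $\exp(-1/(C^n\beta))$, provided $\beta\le C^{-n}$. The constant $C$ depends only on the power levels. In the same range, every scheme that does at least as well is exponentially close to the sequential scheme in mean square, up to fixed signs (Section IV).
- For every $n\ge2$ and $\beta>0$ we construct a scheme that beats all linear schemes. Its gain shows that $1/\beta$ in the converse cannot be replaced by $\beta^{-\gamma}$ for any $\gamma>1+1/n$ (Section V).
- We extend these results from per-transmission constraints to a total power constraint (Section VI).

As a preliminary, we show that the sequential scheme is the best linear scheme under per-transmission constraints, for every $\beta$ (Section III). This point is described as open in [7].

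## II. Problem setup and prior work

The message is $W\sim\mathcal N(0,1)$. For $t=1,\dots,n$,
$$Y_t=X_t+N_t,\qquad \tilde Y_t=Y_t+\tilde N_t,$$
where $N_t\sim\mathcal N(0,1)$, $\tilde N_t\sim\mathcal N(0,\beta)$ and $W$ are all independent. A scheme consists of arbitrary measurable maps $X_t=\phi_t(W,\tilde Y^{t-1})$ and $\hat W=\psi(Y^n)$. Its MSE is $\mathbb E(W-\hat W)^2$.

Following [6], the *peak power constraint* means $\mathbb EX_t^2\le P_t$ for each $t$. We write $\mathbf P=(P_1,\dots,P_n)$ and denote the infimum of the MSE by $D^*(\mathbf P)$. We assume $P_t\in[P_-,P_+]$ with $P_->0$.

We split the forward noise into the part the transmitter learns and the part it does not:
$$v=\frac{\beta}{1+\beta},\qquad S_t=(1-v)(N_t+\tilde N_t),\qquad V_t=N_t-S_t .$$
Then $S_t\sim\mathcal N(0,1-v)$ and $V_t\sim\mathcal N(0,v)$ are independent, and
$$A_t:=X_t+S_t=vX_t+(1-v)\tilde Y_t,\qquad Y_t=A_t+V_t .$$
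Thus the transmitter has noiseless feedback of $A_t$, and the vector $V$ is independent of $(W,X,A)$.

### A. Prior work on noiseless feedback

Every scheme has MSE at least $\prod_t(1+P_t)^{-1}$, and for $\beta=0$ the scheme of [1], [2] attains this bound. Equality forces both the output given the message and the message given the output to be Gaussian. Distributions with exactly Gaussian conditionals are classically known to be rigid [14]. Our Lemma 2 is a quantitative, sequential statement of this kind.

### B. Prior work on noisy feedback and nonlinear strategies

Recursion (1) below is the DP recursion of [6, Lemma 2], written in terms of the received signal-to-noise ratio.

The closest work on nonlinear strategies is by Lu and Li [13], who determine when linear control is optimal in Witsenhausen's problem. They change the strategy on a far Gaussian tail to beat linear control. They also split the cost into its value under the linear decoder and the gain from re-optimizing the decoder. Both devices appear below. Their converse uses a Fisher information inequality for a two-stage problem, and ours is of a different kind.

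## III. Sequential linear schemes

Set $J_{n+1}=0$ and define, backward in time,
$$b_t=1+vJ_{t+1},\qquad J_t=J_{t+1}+P_t\frac{1+J_{t+1}}{b_t},\qquad p_t=\frac1{1+J_t},\qquad D=D(\mathbf P)=p_1, \tag{1}$$
with $p_{n+1}=1$. Then
$$b_tp_{t+1}=(b_t+P_t)p_t=(1-v)p_{t+1}+v. \tag{2}$$
Set $s_1=1$ and $s_{t+1}=s_t\sqrt{b_t^2+(1-v)P_t}\,/(b_t+P_t)$, and let
$$k_t=\frac{\sqrt{P_t}}{s_t},\qquad q_t=\frac{\sqrt{P_t}\,s_t}{b_t+P_t},\qquad \lambda_t=\frac{s_t^2p_t}{b_t+P_t},\qquad \mu_t=\frac{s_t^2p_t}{b_t}.$$
We have $\partial J_t/\partial P_t=1/(b_tp_{t+1})$ and $\partial J_t/\partial J_{t+1}=(s_{t+1}p_{t+1})^2/(s_tp_t)^2$. The chain rule gives
$$\lambda_t=-\partial D/\partial P_t. \tag{3}$$

**Definition 1 (Sequential scheme).** The encoder state is $U_1=W$, $U_{t+1}=U_t-q_tA_t$. The transmitter sends $X_t=k_tU_t$, and the receiver outputs $q\cdot Y=\sum_tq_tY_t$.

By induction $\mathbb EU_t^2=s_t^2$, so $\mathbb EX_t^2=P_t$. The state $U_{t+1}$ is linear in $U_t$ and $\tilde Y_t$, as in [6].

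For the converse we also need inputs that may depend on the past of $V$.

**Definition 2 (Adapted laws).** Write $\omega_t=(W,A^t,V^t)$. A law of $\omega_n$ is *adapted* if $W\sim\mathcal N(0,1)$ and, given $\omega_{t-1}$, the variables $A_t\sim\mathcal N(X_t,1-v)$ and $V_t\sim\mathcal N(0,v)$ are independent. Here $X_t$ is any square-integrable function of $\omega_{t-1}$. The law of the sequential scheme is denoted by $\mathsf Q$.

Under any adapted law, define $U_t$ as above and put
$$\xi_t=X_t-k_tU_t,\qquad \|\xi\|^2=\sum_t\mathbb E\xi_t^2,\qquad \zeta=\sum_tq_tp_{t+1}\xi_t,\qquad \epsilon=W-q\cdot Y .$$
Then (2) gives
$$p_{t+1}U_{t+1}=p_tU_t-q_tp_{t+1}(S_t+\xi_t),\qquad \epsilon=U_{n+1}-q\cdot V. \tag{4}$$

**Lemma 1 (Cost identity).** Under every adapted law,
$$\mathbb E\epsilon^2+\sum_t\lambda_t(\mathbb EX_t^2-P_t)=D+\sum_t\mu_t\mathbb E\xi_t^2+2\mathbb E[\zeta\,(q\cdot V)]. \tag{5}$$
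Under $\mathsf Q$ we also have $\mathbb E[\epsilon^2+\sum_t\lambda_tX_t^2\mid W]=DW^2+\sum_t\lambda_tP_t$.

*Proof.* By (2),
$$\lambda_tx^2+p_{t+1}(u-q_tx)^2=p_tu^2+\mu_t(x-k_tu)^2,\qquad q_t^2\big((1-v)p_{t+1}+v\big)=\lambda_tP_t.$$
Put $(u,x)=(U_t,X_t)$, take expectations and sum over $t$. This gives
$$\mathbb EU_{n+1}^2+v|q|^2+\sum_t\lambda_t(\mathbb EX_t^2-P_t)=D+\sum_t\mu_t\mathbb E\xi_t^2 .$$
By (4), $U_{n+1}+\zeta$ is a function of $(W,S)$, hence independent of $V$. Expanding $\epsilon^2$ proves (5). The same calculation conditioned on $W$ proves the last claim. ∎

**Theorem 1 (Optimal linear scheme).** For every $\beta\ge0$, every scheme with an affine decoder that meets the peak power constraint has MSE at least $D(\mathbf P)$. The sequential scheme attains this value.

*Proof.* Attainment is (5) with $\xi=0$. For a decoder $c_0+\sum_tc_tY_t$, let $E_t=W-c_0-\sum_{j<t}c_jA_j$. Since $1/p_t=1/p_{t+1}+P_t/(b_tp_{t+1})$, the Cauchy–Schwarz inequality gives
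$$p_tE_t^2\le p_{t+1}(E_t-c_tX_t)^2+b_tp_{t+1}c_t^2X_t^2/P_t .$$
By (2), $p_t\mathbb EE_t^2\le p_{t+1}\mathbb EE_{t+1}^2+vc_t^2$. Summing gives $D\le\mathbb EE_{n+1}^2+v\sum_{t\ge1}c_t^2$, and the right side is the MSE. ∎

The best decoder for a linear encoder is linear, so Theorem 1 covers all linear schemes. It also shows that under $\mathsf Q$ the error $\epsilon\sim\mathcal N(0,D)$ is independent of $Y$.

## IV. A converse for all schemes

**Theorem 2 (Converse).** There is a constant $C=C(P_-,P_+)$ such that, for every $n\ge1$ and $0<\beta\le C^{-n}$, every scheme with finite powers satisfies
$$\mathrm{MSE}+\sum_t\lambda_t(\mathbb EX_t^2-P_t)\ \ge\ D(\mathbf P)-e^{-1/(C^n\beta)}. \tag{6}$$
In particular, $D^*(\mathbf P)\ge D(\mathbf P)-e^{-1/(C^n\beta)}$.

In this section and the Appendix, $C$ denotes constants depending only on $P_\pm$. The letter $K$ denotes constants of the form $C^n$, and $\mathcal E$ denotes quantities of the form $Ke^{-1/(Kv)}$. All three may change from line to line. We assume $Kv\le1$ for a sufficiently large $K$. After a final increase of $C$, any $\mathcal E$ is at most $e^{-1/(C^n\beta)}$ for $\beta\le C^{-n}$.

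We use the estimates
$$\frac1K\le D\le s_tp_t\le1,\quad q_t\le1,\quad \sqrt{P_-}\le k_t\le K,\quad |\mu_t-D|\le Kv,\quad |\mathrm{Cov}_{\mathsf Q}(A_j,A_t)|\le Kv\ \ (j\ne t). \tag{7}$$
The first three hold because $1+J_1\le\prod_t(1+P_t)$, $s_t$ decreases and $s_tp_t$ increases. The last two follow from $1\le b_t\le1+Kv$, $\mu_1=D/b_1$, (4), and
$$\frac{\mu_{t+1}}{\mu_t}=\frac{b_t^2+(1-v)P_t}{(b_t+P_t)b_{t+1}},\qquad \mathrm{Cov}_{\mathsf Q}(U_{j+1},A_j)=q_j(b_j-1+v).$$

### A. Sign correction

With noiseless feedback, $X_t$ may be multiplied at no cost by any sign that depends on past outputs. We first remove this freedom.

By (2) and (4),
$$M_t:=\mathbb E_{\mathsf Q}[\epsilon\mid\omega_{t-1},Y_t]=Z_t-r_tY_t,\qquad Z_t=(1+P_t)p_tU_t-\sum_{j<t}q_jV_j,\qquad r_t=\sqrt{P_t}\,s_tp_t. \tag{8}$$
Kendall's tau of a pair $(Z,Y)$ is $\mathbb E\,\mathrm{sgn}((Z-Z^*)(Y-Y^*))$, where $(Z^*,Y^*)$ is an independent copy. Call an adapted law *aligned* if, for every $t$, Kendall's tau of $(Z_t,Y_t)$ given $Y^{t-1}$ is almost surely nonnegative.

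Given a scheme, choose signs $\sigma_t=\sigma_t(Y^{t-1})$ in increasing order of $t$, and multiply $X_t,A_t,V_t,Y_t$ by $\sigma_t$. The variable $Z_t$ is computed from the corrected past. Flipping $Y_t$ flips Kendall's tau, so $\sigma_t$ can be chosen to make it nonnegative.

The correction is invertible, both as a map of $Y^t$ and as a map of $\omega_t$. Since the noises are symmetric, the corrected variables have an aligned adapted law, which we call $\mathsf F$. The powers and the minimum MSE are unchanged. However, the corrected inputs may depend on $V$, so the last term of (5) need not vanish.

### B. Rigidity

For a measurable function $\theta$ of $Y$, define
$$d\mathsf R_\theta=\exp\big(\theta(Y)\epsilon-D\theta(Y)^2/2\big)\,d\mathsf Q .$$
This is a probability law with the same $Y$-marginal as $\mathsf Q$. It differs from $\mathsf Q$ by a shift of the posterior mean.

Let $H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. Total variation is at most $H$, and $H^2$ is at most the relative entropy $\mathrm{KL}$. The next lemma is the heart of the proof.

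**Lemma 2 (Rigidity).** For every aligned adapted law $\mathsf F$ and every $\theta$,
$$H(\mathsf F,\mathsf Q)\le K\,H(\mathsf F,\mathsf R_\theta).$$

**Lemma 3 (Cost of sign correction).** If $\mathsf F$ comes from a scheme by sign correction, then
$$|\mathbb E_{\mathsf F}[\zeta\,(q\cdot V)]|\le K\|\xi\|\sqrt{v\,(H(\mathsf F,\mathsf Q)^2+\mathcal E)}.$$

The proofs are in Appendices A–C.

### C. Proof of Theorem 2

Expectations are under $\mathsf F$. Let $\eta(Y)=\mathbb E[\epsilon\mid Y]$. The best decoder has MSE $\mathbb E\epsilon^2-\mathbb E\eta^2$, and we may assume that it is used. Since $\mathrm{KL}(\mathsf F\|\mathsf Q)=\|\xi\|^2/(2(1-v))$,
$$\Gamma:=\mathrm{KL}(\mathsf F\|\mathsf R_{\eta/D})=\frac{\|\xi\|^2}{2(1-v)}-\frac{\mathbb E\eta^2}{2D}. \tag{9}$$
By Lemma 2, $H^2:=H(\mathsf F,\mathsf Q)^2\le K\Gamma$.

Let $\mathcal L$ be the left side of (6) minus $D$. Combine (5), (7), (9) and Lemma 3, and then use the arithmetic–geometric mean inequality:
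$$\mathcal L\ \ge\ 2D\Gamma-Kv\|\xi\|^2-K\|\xi\|\sqrt{v(\Gamma+\mathcal E)}\ \ge\ \tfrac32D\Gamma-K_1v\|\xi\|^2-\mathcal E. \tag{10}$$

It remains to bound $\|\xi\|^2$ by $\Gamma$. For $\alpha\ge1$, let $\epsilon_\alpha$ be $\epsilon$ clipped to $[-\alpha,\alpha]$. Under $\mathsf Q$ its conditional mean given $Y$ is zero. Nonzero vectors in a Hilbert space satisfy
$$\|x\|\,\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le2\|x-x'\|. \tag{11}$$
Hence $\mathbb E\,H(\mathsf F(\cdot|Y),\mathsf Q(\cdot|Y))^2\le4H^2$, and so $\mathbb E\big(\mathbb E[\epsilon_\alpha|Y]\big)^2\le16\alpha^2H^2$.

For the remainder,
$$|\epsilon-\epsilon_\alpha|\le(|W|-\alpha/2)_++(|q\cdot Y|-\alpha/2)_+ .$$
The first term has second moment at most $Ce^{-\alpha^2/8}$. For the second, the $Y$-marginals satisfy $\mathrm{KL}(\mathsf F_Y\|\mathsf Q_Y)\le\Gamma$, and $q\cdot Y\sim\mathcal N(0,1-D)$ under $\mathsf Q$. The Donsker–Varadhan inequality gives
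$$\tfrac14\mathbb E(|q\cdot Y|-\alpha/2)_+^2\le\Gamma+\log\mathbb E_{\mathsf Q}\,e^{(|q\cdot Y|-\alpha/2)_+^2/4}\le\Gamma+Ce^{-\alpha^2/8}.$$
These estimates bound $\mathbb E\eta^2$, and (9) then bounds $\|\xi\|^2$:
$$\mathbb E\eta^2+\|\xi\|^2\le K_2\big(\alpha^2\Gamma+e^{-\alpha^2/8}\big). \tag{12}$$
Choose $\alpha^2=D/(2K_1K_2v)$, which is at least $1$. Then (10) gives
$$\mathcal L\ge D\Gamma-\mathcal E\ge-\mathcal E. \tag{13}$$
This proves the theorem. ∎

### D. Structure of optimal schemes

The proof identifies the optimal scheme as well as its MSE.

**Theorem 3 (Structure).** There is $C=C(P_-,P_+)$ such that the following holds for $0<\beta\le C^{-n}$. If a scheme meets the peak power constraint and has MSE at most $D(\mathbf P)$, then there are fixed signs $\sigma^\circ\in\{\pm1\}^n$ with
$$\sum_t\mathbb E(X_t-X_t^\circ)^2+\mathbb E(\hat W-\hat W^\circ)^2\le e^{-1/(C^n\beta)}.$$
Here $(X^\circ,\hat W^\circ)$ is the sequential scheme with $k_t,q_t$ replaced by $\sigma_t^\circ k_t,\sigma_t^\circ q_t$, run on the same message and noises.

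*Proof.* See Appendix D. ∎

## V. Nonlinear schemes that outperform all linear schemes

### A. The construction

**Theorem 4 (Strict suboptimality).** For every $n\ge2$ there is $C=C(n,P_-,P_+)$ such that, for every $\beta>0$,
$$D(\mathbf P)-D^*(\mathbf P)\ \ge\ \exp\big(-Cv^{-1-1/n}\log(2/v)\big).$$

The idea is to handle one rare interval of messages separately. The transmitter announces it by steering a linear statistic of the outputs over a threshold.

*Proof.* Constants here depend on $n$ and $P_\pm$, but not on $v$.

*Choice of statistic.* Let $\Sigma=\mathrm{Cov}_{\mathsf Q}(Y)$ and $B=\mathrm{diag}(D/\lambda_t)-\Sigma$. The matrix $B$ is smooth in $v\in[0,1]$ and vanishes at $v=0$, so its entries are $O(v)$. Also $B_{11}=vJ_2\ge vP_2$. For small $\delta>0$ put
$$c_t=\delta^{t-1},\qquad L=c\cdot Y,\qquad \tau^2=c^{\mathsf T}\Sigma c,\qquad \Lambda=\sum_tc_t^2/\lambda_t .$$
Then $D\Lambda-\tau^2=c^{\mathsf T}Bc\ge vP_2/2$, and therefore
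$$\tau^2/\Lambda\le D-v/C. \tag{14}$$

*The scheme.* Take $a$ large and $\delta=a^{-1/(n+1)}$. Let $I=\{a\le W\le a+1\}$ and $\pi=\Pr(I)\asymp e^{-a^2/2}/a$. Define
$$\ell=\tau\sqrt{a^2+20\log a},\qquad \chi^2=(1-v)c_n^2+v|c|^2,\qquad m=\ell+4\chi\sqrt{\log a}.$$
On $I$, the transmitter sends
$$X_t=\frac{mc_t}{\lambda_t\Lambda}-\frac{S_{t-1}}{\delta},\qquad S_0=0. \tag{15}$$
Off $I$, it runs the sequential scheme for a profile $\mathbf P'$ chosen below. The receiver outputs $a$ if $L\ge\ell$. Otherwise it outputs the linear estimate for $\mathbf P'$.

*Power.* Let $\mathbb E_{\mathbf P'}$ refer to the unmodified sequential scheme for $\mathbf P'$. Let $\Delta_t(\mathbf P')$ be the second moment of (15) minus $\mathbb E_{\mathbf P'}[X_t^2\mid I]$, and let $\Delta_0(\mathbf P')=-\mathbb E_{\mathbf P'}[\epsilon^2\mid I]$. Near $\mathbf P$, these functions and their gradients are $O(a^2)$. Choose
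$$P_t'=P_t-\pi\Delta_t(\mathbf P)-\pi^{3/2}.$$
The power at time $t$ is then $P_t'+\pi\Delta_t(\mathbf P')\le P_t-\pi^{3/2}+C\pi^2a^4\le P_t$.

*Distortion.* On $I$, the sum $L$ telescopes to $m+c_nS_n+c\cdot V\sim\mathcal N(m,\chi^2)$. So $L<\ell$ with conditional probability at most $a^{-8}$. The error of the linear estimate has conditional fourth moment $O(a^4)$. Hence the conditional MSE on $I$ is $O(1)$.

In the unmodified scheme for $\mathbf P'$, the pair $(W,L)$ is centered Gaussian and $\mathrm{Var}\,L=\tau^2(1+O(\pi a^2))$. False announcements therefore cost at most
$$\mathbb E_{\mathbf P'}[(W-a)^2;\,L\ge\ell]\le Ca^{-8}e^{-a^2/2}\le C\pi.$$
By (3), the MSE is at most
$$D(\mathbf P')+\pi\Delta_0(\mathbf P')+C\pi\ \le\ D+\pi\Big[\Delta_0(\mathbf P)+\sum_t\lambda_t\Delta_t(\mathbf P)+C\Big].$$
By (15) and the last claim of Lemma 1, the bracket is at most $m^2/\Lambda+C\delta^{-2}-Da^2$. By (14) and $\chi\le C(\delta^{n-1}+\sqrt v)$, this is at most
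$$-va^2/C+C\big(a^{2/(n+1)}+\sqrt v\,a\big)\sqrt{\log a}.$$
Take $a^2=C_1v^{-1-1/n}\log(2/v)$. The ratio of the second term to $va^2$ tends to zero as $C_1\to\infty$, uniformly in $v\in(0,1)$. For large $C_1$ the bracket is therefore at most $-1$, and the gain is at least $\pi\ge e^{-a^2}$. ∎

### B. Interpretation

Theorems 2 and 4 together give the following.

**Corollary 1 (Optimal MSE).** Fix $n\ge2$ and $\mathbf P$. There are $c,C>0$ such that, for all sufficiently small $\beta>0$,
$$e^{-C\beta^{-1-1/n}\log(1/\beta)}\ \le\ D(\mathbf P)-D^*(\mathbf P)\ \le\ e^{-c/\beta}. \tag{16}$$

Thus $D^*$ has the same asymptotic power series in $\beta$ as the rational function (1), although the two differ at every $\beta>0$. For equal powers $P$, the series begins
$$D^*=\frac1{(1+P)^n}\Big[1+\frac{(1+P)^n-1-nP}{1+P}\,\beta+O(\beta^2)\Big].$$

**Remark 1 (Range of blocklengths).** For $n\le\log(1/\beta)/(2\log C)$, the error in Theorem 2 is at most $e^{-1/\sqrt\beta}$. A logarithmic range is the most one can expect. With equal powers, (1) gives $D\ge v/(v+nP)$. On the other hand, quantizing $W$ and using a low-rate antipodal code with exponentially small error probability [16] gives $D^*\le Ce^{-n/C}$ without feedback. Hence $D^*/D\to0$ as $\beta\to0$ whenever $n\ge C'\log(1/\beta)$, for a large enough $C'=C'(P)$.

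## VI. Total power constraint

Now require $\sum_t\mathbb EX_t^2\le nP$, and denote the infimum of the MSE by $D^*_{\rm tot}$. By Theorem 1, the best linear MSE is $D(\mathbf P^*)$, where $\mathbf P^*$ minimizes $D$ over nonnegative profiles with sum $nP$.

**Theorem 5 (Total power).** Let $n\ge2$ and $P>0$. For every $\beta>0$, $D^*_{\rm tot}<D(\mathbf P^*)$. There is $C=C(P)$ such that, for $0<\beta\le C^{-n}$,
$$D^*_{\rm tot}\ge D(\mathbf P^*)-e^{-1/(C^n\beta)}.$$
Theorem 3 and (16) also hold under the total power constraint, with $\mathbf P^*$ in place of $\mathbf P$.

*Proof.* A profile with one positive entry has $J_1=nP$, and a profile with more has $J_1>nP$. So $\mathbf P^*$ has at least two positive entries. Delete its zero entries and apply Theorem 4. This proves the first claim.

Next, $\log(1/D)=\sum_t\log(1+P_t/b_t)$ and $1\le b_t\le1+v(1+P)^n$. Hence $\log(1/D)$ is within $nv(1+P)^n$ of $\sum_t\log(1+P_t)$. By strict concavity, this sum is at most $n\log(1+P)-c(P)$, with $c(P)>0$, if some $P_t\notin[P/2,2P]$. So $\mathbf P^*\in[P/2,2P]^n$ when $\beta\le C^{-n}$.

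By (3), all the $\lambda_t$ are equal at $\mathbf P^*$. The total power constraint therefore gives $\sum_t\lambda_t(\mathbb EX_t^2-P_t^*)\le0$. This is the only way the constraint enters Theorems 2 and 3. The scheme of Theorem 4 for $\mathbf P^*$ gives the left side of (16). ∎

## VII. Conclusion

For a Gaussian message, a fixed blocklength and weak feedback noise, the sequential linear scheme solves the unrestricted coding problem up to an exponentially small error. With two or more transmissions it never solves the problem exactly.

We have not optimized the constants, so the converse gives no numerical guarantee at a specified $\beta$. The exact power of $1/\beta$ in the exponent of the gap, which lies between $1$ and $1+1/n$, remains open. So does the optimal MSE when the feedback noise is strong.

## Appendix

Write $\langle x\rangle=\min(|x|,1)$, and let $\varphi$ be the standard normal density. The squared Hellinger distance between $\mathcal N(0,1)$ and $\mathcal N(x,1)$ is $2(1-e^{-x^2/8})$, which is comparable to $\langle x\rangle^2$.

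### A. Approximate isometries of the line

**Lemma 4.** Let $\gamma$ be a Gaussian density with variance in $[1,1+P_+]$, and let $1/C\le\kappa\le1$. Let $g$ and $\rho\ge0$ be measurable. Suppose that, whenever $1\le|y-y'|\le6$,
$$e(y,y'):=\big\langle|g(y)-g(y')|-\kappa|y-y'|\big\rangle\le\rho(y)+\rho(y')+\rho\big(\tfrac{y+y'}2\big).$$
Then there are a sign $s$ and a number $b$ with
$$\int\langle g(y)-s\kappa y-b\rangle^2\gamma(y)\,dy\le Ch^2,\qquad h^2=\int\rho^2\gamma .$$

*Proof.* Translate so that $\gamma$ is centered. By averaging, there are $y_0\in[-5,-4]$ and $y_1\in[-3,-2]$ with
$$e(y_0,y_1)^2+\sum_{i=0,1}\int_{-1}^1e(y,y_i)^2dy\le Ch^2.$$
Replace $g$ by $-g$ if necessary, so that $g(y_1)\ge g(y_0)$. Put $d(y)=g(y)-g(y_0)-\kappa(y-y_0)$. Then $d(y_0)=0$ and $\langle d(y_1)\rangle=e(y_0,y_1)$.

For any $y$ and any $x_0,x_1$ with $|x_0-x_1|\ge1$,
$$\langle d(y)\rangle\le C\sum_{i=0,1}\big(\langle d(x_i)\rangle+e(y,x_i)\big). \tag{17}$$
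To see this, we may assume that the sum is below $\kappa$. For each $i$, the value $d(y)$ is then within the $i$th summand of either $0$ or $-2\kappa(y-x_i)$. The two values $-2\kappa(y-x_i)$ differ by at least $2\kappa$, so the first alternative holds for some $i$.

Taking $x_i=y_i$ gives $\int_{-1}^1\langle d\rangle^2\le Ch^2$. For $x\in[0,1)$ and an integer $j\ge1$, iterate (17) with $(x_0,x_1)=(y-1,y-2)$:
$$\langle d(x+j)\rangle\le C^j\big(\langle d(x)\rangle+\langle d(x-1)\rangle\big)+\sum_{i=0}^{2j+2}C^{i+1}\rho(x+j-i/2).$$
If $l\ge0$ and $y-l\ge-1$, then $\gamma(y)\le Ce^{-l^2/C}\gamma(y-l)$. By Minkowski's inequality, the $L^2(\gamma)$ norm of $\langle d\rangle$ on $[1,\infty)$ is at most $h\sum_{i\ge0}C^{i+1}e^{-i^2/C}$, a constant multiple of $h$. The half-line $(-\infty,-1]$ is symmetric. ∎

### B. Proof of Lemma 2

Under $\mathsf Q$, the variable $M_t$ of (8) is independent of $Y^t$, because $\epsilon$ is. Its variance is
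$$m_t^2=(1+P_t)s_t^2p_t^2+v\sum_{j<t}q_j^2\ \ge\ D^2 .$$
By (7), $\kappa_t=r_t/m_t$ lies in $[1/C,1]$. If $\theta$ depends only on $Y^t$, then the marginal of $\mathsf R_\theta$ on $(\omega_{t-1},Y_t)$ has density $\exp(\theta M_t-m_t^2\theta^2/2)$ relative to that of $\mathsf Q$.

Starting from $\theta_n=\theta$, we construct functions $\theta_t$ of $Y^t$ backward in time. Let $h_t$ be the Hellinger distance between the $\omega_t$-marginals of $\mathsf F$ and $\mathsf R_{\theta_t}$. We claim that $\theta_{t-1}$ can be chosen so that
$$\mathbb E_{\mathsf Q}\langle m_t(\theta_t-\theta_{t-1})\rangle^2\le Ch_t^2. \tag{18}$$

*Step 1: conditioning.* Fix $Y^{t-1}=u$, write $\omega=(W,V^{t-1})$, and drop the index $t$. Divide the densities of $(u,\omega,Y_t)$ under $\mathsf F$ and $\mathsf R_{\theta_t}$ by the $\mathsf Q$-density of $u$. The results have the form
$$F(\omega,y)=f(\omega)\varphi(y-x(\omega)),\qquad G(\omega,y)=f^\circ(\omega)\varphi(y-x^\circ(\omega))\,e^{\theta(y)(Z-ry)-m^2\theta(y)^2/2}.$$
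The $y$-marginal of $G$ is the $\mathsf Q$-density $\gamma$ of $Y_t$ given $u$. It is Gaussian with variance in $[1,1+P_+]$. Define
$$g(y)=m\theta(y)+\kappa y,\qquad \rho(y)^2=\frac1{\gamma(y)}\int(\sqrt F-\sqrt G)^2d\omega,\qquad h(u)^2=\int\rho^2\gamma .$$
Then $\mathbb E_{\mathsf Q}h(Y^{t-1})^2\le h_t^2$. Under $G$, the law of $Z/m$ given $y$ is $\mathcal N(g(y),1)$.

*Step 2: $g$ is nearly an isometry, up to the factor $\kappa$.* Let $d=y-y'$ and $\bar y=(y+y')/2$. We have $\sqrt{\varphi(y-x)\varphi(y'-x)}=e^{-d^2/8}\varphi(\bar y-x)$. Under $\mathsf Q$, given $u$ and $Y_t=\bar y$, the variable $Z$ is $\mathcal N(r\bar y,m^2)$. Therefore
$$\int\sqrt{F(\omega,y)F(\omega,y')}\,d\omega=e^{-d^2/8}\int F(\omega,\bar y)\,d\omega,$$
$$\int\sqrt{G(\omega,y)G(\omega,y')}\,d\omega=e^{-d^2/8}\,\gamma(\bar y)\exp\Big(-\frac{(g(y)-g(y'))^2-\kappa^2d^2}{8}\Big).$$
Suppose $\varrho=\rho(y)+\rho(y')+\rho(\bar y)\le1$. By Cauchy–Schwarz, the two left sides differ by at most $2\varrho\sqrt{\gamma(y)\gamma(y')}\le2\varrho\gamma(\bar y)$. Also $\int F(\omega,\bar y)d\omega$ differs from $\gamma(\bar y)$ by at most $3\varrho\gamma(\bar y)$.

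For $1\le|d|\le6$, the last exponential is thus within $C\varrho$ of $1$. Hence $e(y,y')\le C\varrho$ when $\varrho$ is small, and this bound is trivial otherwise. Lemma 4, applied with $C\rho$, gives $s$ and $b$ with
$$\int\langle g(y)-s\kappa y-b\rangle^2\gamma(y)\,dy\le Ch(u)^2. \tag{19}$$

*Step 3: the sign.* Suppose $s=-1$. By (11) and (19), the $\mathsf F$-law of $(Z/m,Y_t)$ given $u$ is within total variation $Ch(u)$ of the Gaussian law with density $\gamma(y)\varphi(z+\kappa y-b)$. That law has correlation at most $-1/C$. Its Kendall's tau, which is $2/\pi$ times the arcsine of the correlation, is also at most $-1/C$.

Kendall's tau is Lipschitz in total variation, and $\mathsf F$ is aligned. Hence $h(u)\ge1/C$, and (19) holds trivially with $s=1$ after increasing $C$.

So (19) holds with $s=1$ for almost every $u$. Its left side is continuous in $b$ and tends to its supremum as $|b|\to\infty$, so a minimizer $b(u)$ can be chosen measurably. Put $\theta_{t-1}(u)=b(u)/m$. Averaging over $u$ proves (18).

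*Step 4: induction.* On $(\omega_{t-1},Y_t)$, the squared distance between $\mathsf R_{\theta_t}$ and $\mathsf R_{\theta_{t-1}}$ is
$$2\,\mathbb E_{\mathsf Q}\big(1-e^{-m_t^2(\theta_t-\theta_{t-1})^2/8}\big)\le Ch_t^2.$$
The triangle inequality and marginalization give $h_{t-1}\le Ch_t$. Hence every $h_t$ is at most $Kh_n$.

On the full space the same formula holds with $D$ in place of $m_t^2$, and $D/m_t^2\le K$. So $H(\mathsf R_{\theta_t},\mathsf R_{\theta_{t-1}})\le Kh_n$.

Finally, $\theta_0$ is a constant. The message has law $\mathcal N(D\theta_0,1)$ under $\mathsf R_{\theta_0}$ and $\mathcal N(0,1)$ under $\mathsf F$. Thus $\langle D\theta_0\rangle\le Ch_0$, and $H(\mathsf R_{\theta_0},\mathsf Q)\le C\langle\sqrt D\,\theta_0\rangle\le Kh_n$. Adding the distances along $\mathsf F,\mathsf R_{\theta_n},\dots,\mathsf R_{\theta_0},\mathsf Q$ proves the lemma. ∎

### C. Proof of Lemma 3

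Here $(W,A,V)$ are the variables *before* correction, so $V$ is independent of $(W,A)$. Let $V^\#$ be an independent copy of $V$. Write $\sigma=\sigma(A+V)$ and $\sigma^\#=\sigma(A+V^\#)$ for the sign vectors, and $H=H(\mathsf F,\mathsf Q)$. Products such as $\sigma a$ are coordinatewise. Let $f$ and $f^\circ$ denote densities under the given scheme and under $\mathsf Q$.

*Step 1: comparison with product measures.* The correction is a piecewise reflection and a bijection. It preserves Lebesgue measure and the density of $V$. Hence, for each $t$,
$$\mathbb E_V\int\Big(\sqrt{f(w,a^t)}-\sqrt{f^\circ(w,\sigma a^t)}\Big)^2dw\,da^t\le H^2. \tag{20}$$
Put $v_t'=v(2-v/(1+P_t))\in[3v/2,2v]$, and define
$$\nu=\bigotimes_t\mathcal N(0,1+P_t-v),\qquad \nu'=\bigotimes_t\mathcal N(0,1+P_t-v_t').$$
By (7), the covariances of $\nu$, of $\nu'$, and of all fixed sign changes of $A$ under $\mathsf Q$ differ by at most $Kv$. On a ball $|a|^2\le1/(Kv)$, their densities are therefore within a factor $2$ of each other. Each gives the complement of the ball mass at most $\mathcal E$. The same is true of their marginals.

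Marginalizing $w$ in (20) gives $f(a)\le2\mathbb E_Vf^\circ(\sigma a)+2d(a)$ for some $d\ge0$ with $\int d\le H^2$. So, for every measurable $0\le\Phi\le1$,
$$\mathbb E\,\Phi(A)\le4\min\Big\{\int\Phi\,d\nu,\ \int\Phi\,d\nu'\Big\}+2H^2+\mathcal E. \tag{21}$$

*Step 2: resampling rarely changes the signs.* Apply (20) to $V$ and to $V^\#$, and use the triangle inequality:
$$\mathbb E_{V,V^\#}\int\Big(\sqrt{f^\circ(w,\sigma a^t)}-\sqrt{f^\circ(w,\sigma^\#a^t)}\Big)^2dw\,da^t\le4H^2.$$
Let $B_t$ be the event that $\sigma$ and $\sigma^\#$ first differ at time $t$. It does not involve $w$ or $a_t$. On $B_t$, integration over $a_t$ gives at least $2(1-e^{-x^2/2})f^\circ(w,\sigma a^{t-1})$, where $x$ is the sequential input $k_tU_t$ at $(w,\sigma a^{t-1})$.

Under $\mathsf Q$ and given $A^{t-1}$, this input is Gaussian. By the rate-distortion bound, its variance is
$$k_t^2\,\mathrm{Var}(W\mid A^{t-1})\ge P_-\prod_j\big(1+P_j/(1-v)\big)^{-1}\ge1/K .$$
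Integration over $w$ therefore leaves at least $f^\circ(\sigma a^{t-1})/K$.

Define $\Phi(a)=\Pr(\sigma(a+V)\ne\sigma(a+V^\#))$. Summing over $t$ and comparing densities on the ball gives
$$\int\Phi\,d\nu\le KH^2+\mathcal E. \tag{22}$$

*Step 3: inserting the weight $|V|^2$.* Define $\Phi'$ as $\Phi$, but with noise variances $v_t'$. We use the subadditivity of Gaussian noise sensitivity (compare [15]). If $A\sim\nu$, then $(A+V,A+V^\#)$ is one step of a stationary Gaussian Markov chain with coordinate correlations $1-v/(1+P_t)$. Two steps of this chain give the corresponding pair for $\nu'$ and $v'_t$. A union bound gives $\int\Phi'd\nu'\le2\int\Phi\,d\nu$.

Since $3v/2\le v_t'\le2v$, the density of $(V,V^\#)$ multiplied by $|V|^2$ is at most $Kv$ times the density with variances $v_t'$. By (21) and (22),
$$\mathbb E\big[|V|^2;\ \sigma\ne\sigma^\#\big]\le Kv\,\mathbb E\,\Phi'(A)\le Kv(H^2+\mathcal E). \tag{23}$$

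*Step 4: conclusion.* The corrected $\zeta$ is a function of $(W,A,\sigma)$. Let $\zeta^\#$ be the same function of $(W,A,\sigma^\#)$. It has the same law as $\zeta$, and $(\zeta^\#,\sigma^\#)$ is independent of $V$. The quantity to be bounded is therefore
$$\sum_tq_t\mathbb E[\zeta\sigma_tV_t]=\sum_tq_t\mathbb E\big[(\zeta\sigma_t-\zeta^\#\sigma_t^\#)V_t\big].$$
The integrand vanishes when $\sigma=\sigma^\#$, and $\mathbb E\zeta^2\le K\|\xi\|^2$. The Cauchy–Schwarz inequality and (23) complete the proof. ∎

### D. Proof of Theorem 3

The hypotheses give $\mathcal L\le0$ in (13), so $\Gamma\le\mathcal E$. By Lemma 2 and (12), each of $H^2$, $\|\xi\|^2$ and $\mathbb E\eta^2$ is at most $\mathcal E$. Here we use that $\mathcal E/v$ is again of the form $\mathcal E$. Theorem 2, applied to the best decoder, also gives $\mathbb E(\hat W-\mathbb E[W|Y])^2\le\mathcal E$.

Let $\sigma^\circ$ be the most likely value of $\sigma$ when $A\sim\nu$. The Gaussian chain in Appendix C has spectral gap at least $v/(1+P_+)$. Applying this to the indicator of each value of $\sigma$ and summing gives
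$$\int\Phi\,d\nu\ \ge\ \frac{v}{1+P_+}\,{\Pr}_\nu(\sigma\ne\sigma^\circ).$$
By (22) and (21), $\Pr(\sigma\ne\sigma^\circ)\le\mathcal E$ under the given scheme.

By (4) and (7), on the event $\sigma=\sigma^\circ$,
$$|X-X^\circ|+\big|\mathbb E[W|Y]-\hat W^\circ\big|\le K|\xi|+|\eta|.$$
Off this event the same bound holds with $K(|W|+|S|+|V|)$ added. By Cauchy–Schwarz and Gaussian fourth moments, the added term contributes at most $K\Pr(\sigma\ne\sigma^\circ)^{1/2}\le\mathcal E$ to the mean square. ∎
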